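# Entry-Specific Minimax Rates for Low-Rank Matrix Completion below One Sample per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under highly non-uniform sampling, a few rows and columns of a low-rank matrix may be observed many times while the rest is almost empty. Suppose the row and column of a target entry are sampled with probabilities $p_1$ and $p_2$, and the rest of the $n\times n$ matrix has $d\le1$ samples per row. For incoherent rank-$r$ matrices, with rank, conditioning and noise level fixed, we show that the minimax error is of order
$$(1+np_1p_2d^{\,2r-1})^{-1/2}.$$
The rank therefore enters the exponent. Even with its row and column fully observed, an entry can be estimated consistently if and only if the number of other samples is $\omega(n^{1-1/(2r-1)})$. Our bounds extend to all monotone sampling probabilities, where they characterize the consistently estimable entries. The same exponent also arises for i.i.d. latent factors with a known distribution.

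## I. Introduction

Matrix completion asks for the entries of a low-rank matrix when only some of them are seen, possibly with noise. If the sampling probabilities differ by orders of magnitude, so does the difficulty of different entries, and one wants a separate error bound for each.

Xi, Yu and Chen [1] obtained such bounds for monotone probability matrices. Their upper bound, proved for Gaussian latent factors, needs a submatrix through the target with logarithmically many samples per row. Their minimax lower bound depends only on the expected numbers of samples in the target's row and column. The two agree for certain block patterns in which every row and column receives about one sample or more. They are far apart when the target's row and column are well sampled but the rest of the matrix is nearly empty.

This leaves two questions. How many samples outside its own row and column does an entry need? How far can the lower bound of [1] be raised before some algorithm attains it? View the observed entries as edges between rows and columns. We show that, in the sparse regime, the effective sample size of entry $(i,j)$ is the expected number of *paths of length $2r+1$* from row $i$ to column $j$. The resulting error can exceed the lower bound of [1] by a factor of order $\sqrt n$. It can also tend to zero when the guarantee of [1] applies to no submatrix.

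We attain the rate, without logarithmic factors, by matching sums over short paths. Two further results show that the exponent is robust. Each additional well-sampled row and column, linearly independent of the previous ones, lowers it by exactly two. It also persists in the latent variable model of [1] for a suitable non-Gaussian factor distribution.

### A. Related Work

For arbitrary patterns, Chen, Xi and Yu [2] characterize the entry-specific risk of additive matrices by effective resistance, and treat rank-one matrices using disjoint paths and cuts. At higher rank, the entrywise results [3], [4] rely on fully observed anchor blocks. Methods that sample along selected rows and columns [5], [6] need these to span the row and column spaces. We allow fewer than $r$ such rows and columns. Very sparse observations are studied in [7], which finds detection thresholds at constant average degree, and in [8], which recovers one factor from two entries per row.

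The closest work in technique is that of Kong and Valiant [9]. They estimate a quadratic form in an inverse covariance from sublinearly many samples, using path statistics and polynomial approximation. Their sample-size exponent tends to one as the error tends to zero. Here low rank makes finitely many moments sufficient, and we find the exact exponent. Khetan and Oh [10] use closed walks to estimate the spectrum of a partially observed matrix.

Several of our tools are borrowed. These are sums over self-avoiding paths [11], projection onto valid moment sequences [12], and the encoding of moments by a rational matrix function [13]. Flipping signs on connected components is in the spirit of information percolation [14]. In the dense regime we combine cut-norm concentration [15] with the generalized Nyström formula [16]. The new ingredients are the weighted stability inequality of Lemma 3 and the hard instances that match it.

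## II. Problem setup

*Notation:* Let $[n]=\{1,\dots,n\}$. We write $\|M\|_\infty$ for the largest absolute entry, $\sigma_r(M)$ for the $r$-th singular value, $M^+$ for the pseudoinverse and $M_{\mathcal U,\mathcal V}$ for a submatrix. The constants $c,C$, and those hidden in $\asymp$, depend only on the parameters $r,\lambda,\sigma$ below.

### A. Signal Model

We observe $\Omega$ and
$$Y=\Omega\circ(M^*+E),$$
where $\Omega_{g\ell}\sim\mathrm{Bernoulli}(P_{g\ell})$ and $E_{g\ell}\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$. The signal belongs to
$$\mathcal M(\lambda)=\{M\in\mathbb R^{n\times n}:\ \operatorname{rank}M=r,\ \|M\|_\infty\le1,\ \sigma_r(M)\ge\lambda n\}.$$
The quantities $P,r,\lambda,\sigma$ are known. We study
$$R_{ij}=\inf_{\hat M_{ij}}\ \sup_{M^*\in\mathcal M(\lambda)}\mathbb E|\hat M_{ij}-M^*_{ij}|.$$

Members of $\mathcal M(\lambda)$ have condition number at most $1/\lambda$, and the rows of their singular vector matrices have norm at most $1/(\lambda\sqrt n)$. This is the incoherent, well-conditioned setting of [1, Theorems 3 and 4]. Some restriction is needed, since a matrix supported on $(i,j)$ alone would rule out consistency for every $P$.

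### B. Monotone Sampling and Effective Sample Size

We use the assumption introduced in [1].

**Assumption 1 (Monotonicity).** $P_{g\ell}$ is non-increasing in $g$ and in $\ell$.

Fix a target $(i,j)$. For $\gamma\in(0,1/2]$, let $k=\lceil(1-\gamma)n\rceil$ and
$$p_1=P_{ik},\qquad p_2=P_{kj},\qquad q=P_{kk},\qquad d=\min\{1,nq\}.$$
The *effective sample size* is
$$N_{ij}(\gamma)=\begin{cases}np_1p_2\,d^{\,2r-1}&\text{if }nq\le1/\gamma\quad\text{(sparse regime)},\\ n\min\{p_1,p_2\}&\text{if }nq>1/\gamma\quad\text{(dense regime)}.\end{cases}\tag{1}$$

## III. Algorithm: path-moment matching

The algorithm uses a small constant $\gamma=\gamma_0(r,\lambda,\sigma)\le\lambda^2/16$. It outputs $0$ if $n<1/\gamma$ or $N_{ij}(\gamma)\le1$, and it always clips its output to $[-1,1]$.

Call the rows $\mathcal U=[k]\setminus\{i\}$ and the columns $\mathcal V=[k]\setminus\{j\}$ the *background*. Set
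$$B=\frac{M^*_{\mathcal U,\mathcal V}}{n},\qquad u=\frac{(M^*_{i,\mathcal V})^\top}{\sqrt n},\qquad v=\frac{M^*_{\mathcal U,j}}{\sqrt n}.$$

**Lemma 1.** If $\gamma\le\lambda^2/16$ and $n\ge1/\gamma$, then $\sigma_r(B)\ge\lambda/2$. Moreover, $u$ and $v$ lie in the row and column spaces of $B$, and $M^*_{ij}=u^\top B^+v$.

*Proof.* The deleted entries have Frobenius norm at most $\sqrt{2n(\gamma n+1)}\le\lambda n/2$, so Weyl's inequality gives the first claim. In a rank-$r$ factorization of $M^*$, both factors therefore keep full column rank on the background. Substituting this factorization gives the other claims. ∎

Let $B=U\Sigma V^\top$ be the rank-$r$ SVD, and put $x=V^\top u$ and $y=U^\top v$. The triple $\phi^*=(\Sigma,x,y)$ belongs to the set $\Phi$ of triples in which $\Sigma$ is diagonal with entries in $[\lambda/2,1]$ and $\|x\|_2,\|y\|_2\le1$. The target is $\theta(\phi^*)$, where
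$$\theta(\phi)=x^\top\Sigma^{-1}y.$$
For $0\le t\le4r-2$, define the *moments*
$$m_t^{11}=x^\top\Sigma^tx,\quad m_t^{22}=y^\top\Sigma^ty\quad(t\text{ even}),\qquad m_t^{12}=x^\top\Sigma^ty\quad(t\text{ odd}).$$

Call row $i$ terminal 1 and column $j$ terminal 2. Consider walks from terminal $\alpha$ to terminal $\beta$ that alternate between rows and columns and have $t+1$ intermediate vertices, all in the background. Expanding the matrix products gives
$$m_t^{\alpha\beta}(\phi^*)=n^{-(t+1)}\sum_{\text{walks}}\ \prod_{e\in\text{walk}}M^*_e.\tag{2}$$

For $t\ge1$, define $\hat m_t^{\alpha\beta}$ from (2) by keeping only walks with distinct intermediate vertices and replacing $M_e^*$ by $\bar Y_e=Y_e/P_e$. For $t=0$, put
$$\hat m_0^{11}=\frac1n\sum_{\ell\in\mathcal V}\frac{\Omega_{i\ell}(Y_{i\ell}^2-\sigma^2)}{P_{i\ell}},$$
and define $\hat m_0^{22}$ symmetrically. We weight each moment by its accuracy:
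$$\|m\|_P=\max_{t,\alpha,\beta}\sqrt{np_\alpha p_\beta d^{\,t}}\ |m_t^{\alpha\beta}|.$$

In the sparse regime, the algorithm finds $\hat\phi\in\Phi$ minimizing $\|m(\phi)-\hat m\|_P$ up to an additive error of $1$, and outputs $\theta(\hat\phi)$. A grid of mesh $c/\sqrt n$ suffices, so the running time is polynomial for fixed $r$. In the dense regime we use the plug-in estimator described in Appendix B-A.

### A. Illustrating example

The *cross pattern of width $h$* has probability $p$ on the first $h$ rows and columns, and probability $q=d/n\le p$ elsewhere, with $d\le1$. Take $h=1$, $p=1$ and the target $(1,1)$.

The lower bound of [1] has order $n^{-1/2}$ for every $d$. Its upper bound does not apply, because $\max_gg P_{gg}=1$. The results below give
$$R_{11}\asymp(1+nd^{\,2r-1})^{-1/2}.$$
There are about $nd$ samples outside the cross, and consistency is possible exactly when
$$nd\gg n^{1-1/(2r-1)}.$$
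The thresholds for ranks one, two and three are $1$, $n^{2/3}$ and $n^{4/5}$.

## IV. Theoretical Guarantees

We first give bounds for general monotone $P$ and then specialize them. The proofs are in Appendix B.

### A. Upper bound for path-moment matching

**Theorem 1.** There are constants $\gamma_0,C>0$ such that, under Assumption 1, every $(i,j)$ and every $M^*\in\mathcal M(\lambda)$ satisfy
$$\mathbb E|\hat M_{ij}-M^*_{ij}|\le\frac{C}{\sqrt{1+N_{ij}(\gamma_0)}}.$$

No lower bound on the sampling probabilities is assumed.

### B. Minimax lower bound

**Theorem 2.** Under Assumption 1, if $8r^2\lambda\le\gamma\le1/2$ and $n\ge4r/\gamma$, then every $(i,j)$ satisfies
$$R_{ij}\ge\frac18\min\left\{1,\ \frac{\sigma}{\sqrt{1+N_{ij}(\gamma)}}\right\}.$$

Monotonicity gives $N_{ij}(\gamma)\le2\min\{\sum_\ell P_{i\ell},\sum_gP_{gj}\}$. For fixed $r$ and $\sigma$, Theorem 2 thus recovers the rate in [1, Theorem 2] whenever both sums are at least one.

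The two theorems evaluate (1) at different constants $\gamma$. They match whenever the two values have the same order, as in the examples below. For all monotone patterns, they immediately give the following criterion.

**Corollary 1.** Fix $r$ and $\sigma$, and take any sequence of monotone matrices $P$ and targets $(i,j)$ with $n\to\infty$. Then $R_{ij}\to0$ for every sufficiently small fixed $\lambda>0$ if and only if $N_{ij}(\gamma)\to\infty$ for every fixed $\gamma\in(0,1/2]$.

### C. Examples: block-structured and power-law $P$

In this subsection and the next, $\lambda\le1/(24r^2)$ and $n$ is sufficiently large. Theorem 2 then applies with $\gamma=1/3$.

Consider a monotone four-block pattern as in [1, Section IV-C], with constant probabilities $q_{11},q_{12},q_{21},q_{22}$ and a leading block of side $n_1\le n/2$.

1. If $i,j\le n_1$ and $nq_{22}\le1$, then $R_{ij}\asymp\big(1+nq_{12}q_{21}(nq_{22})^{2r-1}\big)^{-1/2}$.
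2. If $i,j\le n_1$ and $nq_{22}>1/\gamma_0$, then $R_{ij}\asymp(n\min\{q_{12},q_{21}\})^{-1/2}$.
3. For all other entries, $R_{ij}\asymp(1+nq_{22})^{-1/2}$.

In the worst case, the sparsest block controls the error in the densest one. For example, if $q_{22}\asymp n^{-2}$ as in [1, Section III-A], no entry is consistently estimable over $\mathcal M(\lambda)$. The vanishing errors obtained there depend on the randomness of the factors.

The rate also has a jump. If $q_{12}=q_{21}=n^{-1/2}$, multiplying $q_{22}$ by a constant takes the error in the leading block from order $1$ to order $n^{-1/4}$.

For the power-law pattern $P_{g\ell}=\min\{1,\rho/(g\ell)\}$ with $\rho\le n/4$, every entry satisfies
$$R_{ij}\asymp\Big(1+\frac{\rho^{2r+1}}{ij\,n^{2r}}\Big)^{-1/2}.$$

### D. Several independent rows and columns

The class $\mathcal M(\lambda)$ allows the other well-sampled rows to carry no information. To exclude this, let $\mathcal M_h(\lambda)$ consist of those $M\in\mathcal M(\lambda)$ for which both $M_{[h],[n]}$ and $M_{[n],[h]}$ have $h$-th singular value at least $\lambda\sqrt n$.

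**Theorem 3.** Let $1\le h<r$ and let $P$ be a cross pattern of width $h$. For $i,j\le h$, the minimax error over $\mathcal M_h(\lambda)$ is of order
$$\big(1+np^2d^{\,2(r-h)+1}\big)^{-1/2}.$$

### E. Random latent factors

The model of [1] has i.i.d. factors, which are taken to be Gaussian for concreteness. Below one sample per row, the choice of distribution changes the exponent.

**Theorem 4.** For every $r\ge2$ there are centered, finitely supported distributions $\mu,\nu$ on $\mathbb R^r$, with nonsingular covariances, for which the following holds. Let $M^*_{g\ell}=\langle a_g,b_\ell\rangle$ with independent $a_g\sim\mu$ and $b_\ell\sim\nu$. Let $P$ be a cross pattern of width one with $p\le n^{-1/3}$ and $d\le1/12$. Even when $\mu$ and $\nu$ are known, an estimator with $\mathbb E|\hat M_{11}-M^*_{11}|\to0$ exists if and only if
$$np^2d^{\,2r-1}\to\infty.$$
For $\mu=\nu=N(0,I_r)$, the weaker condition $np^2d\to\infty$ suffices.

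## V. Key ideas of proof

The proofs rest on three lemmas, which are proved in Appendix A.

### A. Accuracy of the path moments

**Lemma 2.** $\mathbb E\|\hat m-m(\phi^*)\|_P^2\le C$.

Each additional edge thus costs a factor $d^{-1/2}$ in accuracy. A direct use of Prony's method would recover $\theta$ from $m^{12}_1,m^{12}_3,\dots,m^{12}_{4r-1}$, and would pay for $4r-1$ edges. The next step reduces this to $2r-1$.

### B. A determinant identity

**Lemma 3.** For all $\phi,\tilde\phi\in\Phi$,
$$\big(\theta(\phi)-\theta(\tilde\phi)\big)^2\le8r\Big(\frac4\lambda\Big)^{4r}\,\frac{\|m(\phi)-m(\tilde\phi)\|_P^2}{np_1p_2d^{\,2r-1}}.$$

We express the *square* of the error through one coefficient of a determinant. That coefficient combines products of two moment errors whose orders add up to at most $4r-2$. A poorly estimated high moment is therefore always multiplied by a well-estimated low one. No gap between the singular values is needed.

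### C. Hiding a sign along a chain

**Lemma 4.** Let $M^+,M^-$ be random signal matrices, independent of $(\Omega,E)$, with $M^\pm_{ij}=\pm\varepsilon$. Suppose that for each mask $\Omega$, their restrictions to $\Omega$ can be coupled to differ in at most $X(\Omega)$ entries, each by at most $2\varepsilon$. Then the expected absolute error of any estimator, averaged over the two signal distributions, is at least
$$\frac\varepsilon2\exp\Big(-\frac{2\varepsilon^2\,\mathbb EX}{\sigma^2}\Big).$$

Our hard instance links row $i$ to column $j$ through a chain of $r$ groups of columns and $r$ groups of rows. Every row and column in the chain carries a random sign. A change in the sign of the target can be absorbed by these signs unless the observations traverse the whole chain, which takes $2r-1$ background edges.

## VI. Discussion

Below one sample per row, the minimax error of an entry is governed by paths whose length is set by the rank. Row and column counts do not capture this effect, and restricting to a well-sampled submatrix discards the observations that carry the information.

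Several questions remain open. We have not optimized the dependence of the constants on $r$, $\lambda$ and $\sigma$. We locate the jump between the two regimes only within a constant factor in $q$. If $P$ falls sharply between the cutoffs used in Theorems 1 and 2, the two rates can differ for a given $\lambda$, although Corollary 1 still holds. Finally, we do not know whether Theorem 4 extends to $p=1$.

## Appendix A. Proofs for Section V

### A. Proof of Lemma 2

There are $O(r)$ moments, so it suffices to bound each mean squared error by $C/(np_\alpha p_\beta d^t)$. The estimate $\hat m_0^{\alpha\alpha}$ is unbiased and has variance at most $C/(np_\alpha)$.

Let $t\ge1$. At most $Cn^t$ walks in (2) repeat an intermediate vertex, so the bias is at most $C/n$.

Each retained walk uses distinct edges. The variables $\bar Y_e$ are independent, with $|\mathbb E\bar Y_e|\le1$ and $\mathbb E\bar Y_e^2\le C/P_e$. Two walks with no common edge are therefore uncorrelated.

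Suppose two walks share at least one edge, and exactly $f\le t$ of their common edges lie inside the background. By monotonicity, their covariance is at most $Cq^{-f}/(p_\alpha p_\beta)$ in absolute value. They share at least one background vertex, and the $f$ common edges form a forest, so they share at least $f+1$ background vertices. There are at most $Cn^{2(t+1)-(f+1)}$ such pairs. Hence
$$\operatorname{Var}(\hat m_t^{\alpha\beta})\le\sum_{f=0}^t\frac{C}{np_\alpha p_\beta(nq)^f}\le\frac{C}{np_\alpha p_\beta d^{\,t}}.\qquad∎$$

### B. Proof of Lemma 3

For $\phi=(\Sigma,x,y)$, define
$$H=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad W=\begin{pmatrix}x&0\\0&y\end{pmatrix},\qquad F(z)=W^\top(I-zH)^{-1}W.$$
The coefficient of $z^t$ in the Taylor series of $F$ is $W^\top H^tW$. For even $t$ it equals $\operatorname{diag}(m_t^{11},m_t^{22})$. For odd $t$ it has zero diagonal and off-diagonal entries $m_t^{12}$. In addition,
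$$W^\top H^{-1}W=\begin{pmatrix}0&\theta\\\theta&0\end{pmatrix}.\tag{3}$$

Use tildes for the objects built from $\tilde\phi$. Put $\Delta=F-\tilde F$ and
$$G=\operatorname{diag}(H,\tilde H),\qquad K=\begin{pmatrix}W\\\tilde W\end{pmatrix},\qquad L=\begin{pmatrix}W\\-\tilde W\end{pmatrix},$$
so that $\Delta(z)=L^\top(I-zG)^{-1}K$. By the Schur complement formula,
$$Q(z):=\det(I-zG)\det\Delta(z)=\det\begin{pmatrix}I-zG&K\\-L^\top&0\end{pmatrix}.$$
In particular, $Q$ is a polynomial. We compute its coefficient of $z^{4r-2}$ in two ways.

*At infinity.* We have $z^{-4r}\det(I-zG)\to\det G$. By (3), $z^2\det\Delta(z)\to-(\theta-\tilde\theta)^2$. Therefore $\deg Q\le4r-2$ and
$$[z^{4r-2}]\,Q=-(\theta-\tilde\theta)^2\det G.\tag{4}$$

*At zero.* Write $D=\|m(\phi)-m(\tilde\phi)\|_P$ and $\Delta(z)=\sum_t\Delta_tz^t$. For $w\le4r-2$,
$$[z^w]\det\Delta=\sum_{t+t'=w}\big(\Delta_t^{11}\Delta_{t'}^{22}-\Delta_t^{12}\Delta_{t'}^{12}\big).$$
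Each product has absolute value at most
$$\frac{D^2}{np_1p_2d^{\,w/2}}\le\frac{D^2}{np_1p_2d^{\,2r-1}},$$
and there are fewer than $8r$ products. Since $\|G\|_{\rm op}\le1$, the absolute values of the coefficients of $\det(I-zG)$ sum to at most $2^{4r}$. Thus
$$\big|[z^{4r-2}]\,Q\big|\le\frac{8r\,2^{4r}D^2}{np_1p_2d^{\,2r-1}}.$$
Combining this with (4) and $|\det G|\ge(\lambda/2)^{4r}$ proves the lemma. ∎

### C. Proof of Lemma 4

Let $\mathbb P_\pm$ be the two laws of $(\Omega,Y)$. Condition on $\Omega$ and apply joint convexity of the Kullback–Leibler divergence to the coupled Gaussian mixtures. This gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\varepsilon^2\,\mathbb EX/\sigma^2.$$
Since $|a-\varepsilon|+|a+\varepsilon|\ge2\varepsilon$ for every $a$, the average error is at least $\varepsilon\int\min(d\mathbb P_+,d\mathbb P_-)$. The integral is at least $\frac12e^{-\mathrm{KL}}$ by [17, Lemma 2.6]. ∎

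## Appendix B. Proofs for Section IV

### A. Proof of Theorem 1

Write $N=N_{ij}(\gamma_0)\le n$. If $N\le1$ or $n<1/\gamma_0$, the claim follows by enlarging $C$. Otherwise Lemma 1 applies.

*Sparse regime.* The choice of $\hat\phi$ gives
$$\|m(\hat\phi)-m(\phi^*)\|_P\le2\|\hat m-m(\phi^*)\|_P+1.$$
Lemmas 2 and 3 now show that the mean squared error is at most $C/N$.

*Dense regime: the estimator.* Let $A=M^*_{\mathcal U,\mathcal V}$. Draw a matrix $S$ of independent $\mathrm{Bernoulli}(1/2)$ variables, and split the background data into
$$Z'=2S\circ\bar Y_{\mathcal U,\mathcal V},\qquad Z''=2(1-S)\circ\bar Y_{\mathcal U,\mathcal V}.$$
Let $\|Z\|_\square$ be the maximum of $f^\top Zf'$ over sign vectors $f,f'$. Among matrices with entries in $[-1,1]$, choose $\tilde A$ minimizing $\|Z'-\tilde A\|_\square$ within a factor of two. By Grothendieck's inequality, a semidefinite relaxation achieves this.

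Let $\hat U,\hat V$ hold the top $r$ singular vectors of $\tilde A$. With $\hat u=\bar Y_{i,\mathcal V}^\top/\sqrt n$, $\hat v=\bar Y_{\mathcal U,j}/\sqrt n$ and $\hat B=Z''/n$, output the clipped value of
$$(\hat u^\top\hat V)(\hat U^\top\hat B\hat V)^{-1}(\hat U^\top\hat v).\tag{5}$$
Output zero if the inverse does not exist.

*Dense regime: the subspaces.* The entries of $Z'$ are independent with mean $A$, and $\mathbb E|Z'_e|^w\le w!\,(C/q)^{w-1}$ for integers $w\ge2$. For $\eta\le1$, Bernstein's inequality and a union bound give
$$\mathbb P\big(\|Z'-A\|_\square>\eta n^2\big)\le4^n\exp(-c\eta^2n^2q).$$
Take $\eta=(\lambda/8)^4/24$. Choose $\gamma_0$ small enough that $nq>1/\gamma_0$ makes this probability at most $e^{-n}$.

Outside this event, $Z=\tilde A-A$ satisfies $\|Z\|_\square\le3\eta n^2$ and $\|Z\|_\infty\le2$. Consequently,
$$\|Z\|_{\rm op}^4\le\sum_{g,\ell}Z_{g\ell}\sum_{g',\ell'}Z_{g'\ell}Z_{g'\ell'}Z_{g\ell'}\le8n^2\|Z\|_\square\le(\lambda n/8)^4.$$
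Two applications of Weyl's inequality give $\sigma_r(\hat U^\top B\hat V)\ge\lambda/4$. As $B$ has rank $r$, it follows that $B\hat V(\hat U^\top B\hat V)^{-1}\hat U^\top B=B$. By Lemma 1, expression (5) equals $M^*_{ij}$ when $(\hat u,\hat B,\hat v)$ is replaced by $(u,B,v)$.

*Dense regime: the error.* Put
$$\delta=\|\hat V^\top(\hat u-u)\|_2+\|\hat U^\top(\hat v-v)\|_2+\|\hat U^\top(\hat B-B)\hat V\|_{\rm op}.$$
Condition on $(S,Z')$. The first two terms have second moments at most $C/(np_1)$ and $C/(np_2)$. Each entry of $\hat U^\top\hat B\hat V$ has conditional variance at most $C/(n^2q)\le C/n$.

The conditional bias of $\hat B$ is $(1-2S)\circ A/n$. A matrix of size at most $n\times n$ with independent centered entries in $[-1,1]$ has expected operator norm $O(\sqrt n)$ [18, Theorem 4.4.5]. Hence $\mathbb E\delta\le C/\sqrt N$.

Outside the exceptional event, the error is at most $C\delta$. This follows by perturbing the inverse if $\delta\le\lambda/8$, and from clipping otherwise. The risk is therefore at most $C/\sqrt N+2e^{-n}$, which proves the theorem. ∎

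### B. Proof of Theorem 2

*Construction.* Write $N=N_{ij}(\gamma)$ and $s=\lfloor\gamma n/(4r)\rfloor\ge\gamma n/(8r)$. Choose disjoint row sets $\mathcal U_1,\dots,\mathcal U_r\subset\{k,\dots,n\}\setminus\{i\}$ and disjoint column sets $\mathcal V_1,\dots,\mathcal V_r\subset\{k,\dots,n\}\setminus\{j\}$, all of size $s$.

Let $T$ be the $r\times r$ matrix with $1$ on the diagonal, $-1$ on the superdiagonal and $0$ elsewhere. Its inverse is the upper triangular matrix of ones. Thus $(T^{-1})_{1r}=1$ and $\sigma_r(T)\ge1/r$. For $\varepsilon\in(0,1]$, the matrices
$$\begin{pmatrix}\pm\varepsilon&\pm\varepsilon e_1^\top\\e_r&T\end{pmatrix}\tag{6}$$
have rank $r$, because the Schur complement of $T$ vanishes.

Give the chosen rows and columns independent uniform signs $\xi_g$ and $\zeta_\ell$. Define
$$\begin{aligned}M^\pm_{g\ell}&=\xi_g\zeta_\ell T_{ab}&&(g\in\mathcal U_a,\ \ell\in\mathcal V_b),\\ M^\pm_{i\ell}&=\pm\varepsilon\zeta_\ell&&(\ell\in\mathcal V_1),\\ M^\pm_{gj}&=\xi_g&&(g\in\mathcal U_r),\end{aligned}$$
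with $M^\pm_{ij}=\pm\varepsilon$ and all other entries zero. Up to signs and zero padding, $M^\pm$ repeats the rows and columns of (6). It has rank $r$ and $\sigma_r(M^\pm)\ge s/r\ge\lambda n$, so it belongs to $\mathcal M(\lambda)$.

We now construct couplings for Lemma 4 with $\mathbb EX\le1+N$.

*Dense regime.* If both matrices use the same signs, they differ only at $(i,j)$ and on $\{i\}\times\mathcal V_1$. This gives $\mathbb EX\le1+sp_1$. If they use opposite signs, they differ only at $(i,j)$ and on $\mathcal U_r\times\{j\}$. This gives $\mathbb EX\le1+sp_2$. Use the better coupling.

*Sparse regime.* Fix $\Omega$. Form the graph on the chosen rows and columns whose edges are the observed entries in blocks with $T_{ab}\ne0$. Its edges join consecutive sets in the chain
$$\mathcal V_1,\ \mathcal U_1,\ \mathcal V_2,\ \mathcal U_2,\ \dots,\ \mathcal V_r,\ \mathcal U_r.\tag{7}$$
Call a component *anchored* if it contains some $g\in\mathcal U_r$ with $\Omega_{gj}=1$. Obtain the signs of $M^-$ from those of $M^+$ by flipping every sign in every unanchored component. The new signs are again independent and uniform.

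The observed entries of the two matrices agree, except at $(i,j)$ and at entries $(i,\ell)$ with $\ell\in\mathcal V_1$ in an anchored component. Each such $\ell$ starts a self-avoiding path to some $g\in\mathcal U_r$ with $\Omega_{gj}=1$. By (7), this path has $t\ge2r-1$ edges.

There are at most $s(2s)^t$ candidate paths of length $t$. Each is observed, together with its two terminal edges, with probability at most $p_1q^tp_2$. Since $2sq\le\min\{1/2,nq\}$,
$$\mathbb EX\le1+sp_1p_2\sum_{t\ge2r-1}(2sq)^t\le1+np_1p_2d^{\,2r-1}.$$

In either regime, apply Lemma 4 with $\varepsilon=\min\{1,\sigma/(2\sqrt{1+N})\}$. The risk is at least $\varepsilon e^{-1/2}/2\ge\varepsilon/4$. ∎

### C. Proof of Theorem 3

Write $N_h=np^2d^{\,2(r-h)+1}$.

*Upper bound.* We may assume $N_h\ge1$. Take $\mathcal U=\mathcal V=\{h+1,\dots,n\}$, and use the first $h$ rows and columns as terminals. Now $x$ and $y$ are $r\times h$ matrices whose columns have norm at most one. For large $n$, the smallest singular values of $\Sigma$, $x$ and $y$ are at least $\lambda/2$. Impose these constraints on $\Phi$.

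Define $H,W,F$ as in Appendix A-B, so that $F$ is $2h\times2h$. Match the moments between all pairs of terminals up to order $4r-2$, with weights $\sqrt{np^2d^t}$. For $t=0$ and distinct terminals, use the product estimator from (2). The proof of Lemma 2 applies to every pair. Hence the weighted distance $D$ between the true and fitted moments satisfies $\mathbb ED^2\le C$. Below, tildes denote the fitted parameters.

In a suitable orthonormal basis, $W=\binom{J}{0}$ with $J$ square and $\|J^{-1}\|_{\rm op}\le2/\lambda$. Partition $H$ in the same basis. Block inversion gives
$$F(z)^{-1}=J^{-1}\big[I-zH_{11}-z^2H_{12}(I-zH_{22})^{-1}H_{21}\big]J^{-\top},$$
where $H_{22}$ has order $2(r-h)$. In particular, the Taylor coefficients of $F^{-1}$ are bounded by $C$. It also follows that
$$\Gamma(z):=\tilde F^{-1}-F^{-1}=\Gamma_0+z\Gamma_1+z^2L'^\top(I-zG')^{-1}K'$$
for some constant matrices, where $G'=\operatorname{diag}(H_{22},\tilde H_{22})$.

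For index pairs $\mathcal I,\mathcal J$,
$$\det(I-zG')\det\Gamma_{\mathcal I,\mathcal J}(z)=\det\begin{pmatrix}I-zG'&zK'_{\cdot,\mathcal J}\\-z(L'_{\cdot,\mathcal I})^\top&(\Gamma_0+z\Gamma_1)_{\mathcal I,\mathcal J}\end{pmatrix}.$$
This is a polynomial of degree at most $4(r-h)+2\le4r-2$. Since $\Gamma=\tilde F^{-1}(F-\tilde F)F^{-1}$ and $d\le1$, the Taylor coefficient of $\Gamma$ of order $t\le4r-2$ has norm at most $CD/\sqrt{np^2d^t}$. Every coefficient of the polynomial is therefore at most $CD^2/N_h$ in absolute value.

On the circle $|z|=1/2$, we have $|\det(I-zG')|\ge2^{-4r}$, and $F,\tilde F$ are bounded. So all $2\times2$ minors of $\Gamma$ are $O(D^2/N_h)$ there. By Cauchy–Binet, the same holds for $F-\tilde F=\tilde F\Gamma F$.

The principal minor indexed by row $i$ and column $j$ is the function $\det\Delta$ of Appendix A-B. Thus $|Q|\le CD^2/N_h$ on the circle. Cauchy's coefficient estimate and (4) yield $(\theta-\tilde\theta)^2\le CD^2/N_h$.

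*Lower bound.* We use the following count here and in the next proof. In a graph on at most $n'$ vertices, with independent edges of probability at most $q$, Cayley's formula bounds the expected number of subtrees with $t$ edges by
$$\binom{n'}{t+1}(t+1)^{t-1}q^t\le en'(en'q)^t.\tag{8}$$

Place the chain (7) outside the cross, with $s=\lfloor n/(12r)\rfloor$ and random signs as before. Let $T_\pm$ be $T$ with its superdiagonal entry in row $\lceil h/2\rceil$ replaced by $\mp\varepsilon$. This *weak link* divides the chain into a left and a right side. The first $h$ sets are on the left and the last $h$ sets are on the right.

These $2h$ sets comprise $h$ column sets and $h$ row sets. Attach the first $h$ rows to the column sets, one each, with row $i$ attached to $\mathcal V_1$. Attach the first $h$ columns to the row sets, with column $j$ attached to $\mathcal U_r$. Outside the corner, a terminal equals the random signs on its own set and vanishes elsewhere. For the row attached to $\mathcal V_b$ and the column attached to $\mathcal U_a$, set the corner entry to $(T_\pm^{-1})_{ba}$.

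The entries of $T_\pm^{-1}$ lie in $\{0,1,\pm\varepsilon\}$, and $M^\pm_{ij}=\pm\varepsilon$. As in (6), the rank is $r$ and $\sigma_r(M^\pm)\ge s/r\ge\lambda n$. The terminal rows have disjoint supports of size $s$ outside the corner, as do the terminal columns. Hence $M^\pm\in\mathcal M_h(\lambda)$.

Couple the signs on each component of the observed chain graph as follows.

- If it has no observed terminal edge on the right, flip its signs on the right.
- Otherwise, if it has none on the left, flip its signs on the left.
- In the remaining components, keep all signs.

Here terminal edges are those between a terminal and its own set. Differences occur only in the corner and on weak-link edges of components of the third kind. Each has size at most $2\varepsilon$.

A component of the third kind has two observed terminal edges and a spanning tree with $t\ge2(r-h)+1$ edges. By (8) with $n'=2rs\le n/6$,
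$$\mathbb EX\le h^2+\sum_{t\ge2(r-h)+1}n(d/2)^t(t+1)^4p^2\le C(1+N_h).$$
Lemma 4 with $\varepsilon=(1+N_h)^{-1/2}$ completes the proof. ∎

### D. Proof of Theorem 4

*The distributions.* Fix distinct positive numbers $\pi_2,\dots,\pi_r$ summing to one. For $\tau\in(0,1)$, put
$$w=(\tau,(1-\tau)\pi_2,\dots,(1-\tau)\pi_r).$$
Let $\mu$ give mass $w_f/2$ to each of $\pm e_f$. For $\eta\in\mathbb R^r$ with $\eta_1=0$ and $\|\eta\|_1<1$, let
$$\nu(b)=2^{-r}\big(1+\langle e_1,b\rangle\langle\eta,b\rangle\big),\qquad b\in\{\pm1\}^r.$$
Both distributions are invariant under negation, and every entry of $M^*$ is $\pm1$. The covariances
$$\Sigma_\mu=\operatorname{diag}(w),\qquad\Sigma_\nu=I+e_1\eta^\top+\eta e_1^\top$$
are nonsingular.

We choose $\tau$ and $\eta$ so that
$$e_1^\top(\Sigma_\nu\Sigma_\mu)^t\mathbf 1=0,\qquad t=1,\dots,r-1.\tag{9}$$
The left side is a polynomial in $(\tau,\eta)$. At $\tau=0$ it equals $\sum_{f\ge2}\eta_f\pi_f^t$. It therefore vanishes at $(0,0)$, where its Jacobian in $\eta$ is an invertible scaled Vandermonde matrix. The implicit function theorem gives a solution with $\tau>0$ and $\|\eta\|_1<1$.

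*Sufficiency.* Write $N=np^2d^{\,2r-1}$. By the law of large numbers, $\sigma_r(M^*)/n$ converges in probability to a positive constant. Thus $M^*\in\mathcal M(\lambda)$ with probability tending to one, for some fixed $\lambda$. If $N\to\infty$, Theorem 1 and clipping give consistency.

*Necessity.* The two events $(a_1,b_1)=(\pm e_1,\mathbf 1)$ have the same positive probability, independent of $n$. On them, $M^*_{11}=\pm1$. We apply Lemma 4 to the two conditional laws.

Fix $\Omega$ and consider the graph of observed entries outside the cross. Mark column $\ell$ if $\Omega_{1\ell}=1$, and mark row $g$ if $\Omega_{g1}=1$. Associate with each component the signal values on its edges and marks. Given $(a_1,b_1)$, these vectors are independent across components. A component's vector has the same law under both hypotheses in each of the following cases.

1. It has no marked column. Its values then do not involve $a_1$.
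2. It has no marked row. Negating all its latent vectors then compensates for negating $a_1$.
3. It is a tree with at most $2r-1$ vertices, exactly one marked row and exactly one marked column.

To verify case 3, take the product of any nonempty subset of the values. By symmetry of $\mu$ and $\nu$, its mean is zero unless every vertex of the component occurs an even number of times. The only such subset consists of the two marks and the path between them. That path has $2t-1$ edges for some $1\le t\le r-1$, so the mean is $\pm e_1^\top(\Sigma_\nu\Sigma_\mu)^t\mathbf 1$, which vanishes by (9). The values are therefore independent uniform signs under both hypotheses.

Couple these components to agree. In all others, use the same latent vectors, so that differences occur only in row 1. Each remaining component has two marks and, in addition, at least $2r$ vertices, a third mark, or an edge outside a spanning tree. Applying (8) with $n'=2n$ gives
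$$\mathbb EX\le1+\sum_{t\ge1}2en(2ed)^t(t+1)^5p^2\big(\mathbb 1\{t\ge2r-1\}+p+q\big)\le C(1+N).$$
Here we used $2ed<1/2$, $np^3\le1$ and $nq\le1$. By Lemma 4, every estimator has expected error at least $c\,e^{-C(1+N)}$. Consistency therefore forces $N\to\infty$.

*Gaussian factors.* Use $\hat m_1^{12}$ itself, with $\mathcal U=\mathcal V=\{2,\dots,n\}$. Its mean given the factors is
$$a_1^\top\Big(\frac1n\sum_{\ell\ge2}b_\ell b_\ell^\top\Big)\Big(\frac1n\sum_{g\ge2}a_ga_g^\top\Big)b_1,$$
which converges to $M^*_{11}$ in $L^2$. All moments of the signal entries are finite, so the counting in Lemma 2 bounds its expected conditional variance by $C/(np^2d)$. The estimator is thus consistent when $np^2d\to\infty$. ∎
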